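# Counting the Unstable Directions of Non-Normal Kesten Processes with I.I.D. Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random product of stable matrices can have positive Lyapunov exponents when the eigenvectors are not orthogonal. Troude and Sornette asked how many. We consider i.i.d. diagonalizable $N\times N$ matrices with spectral radius at most $\rho_t$ and eigenvector condition number at most $\kappa_t$. The law of $(\rho_t,\kappa_t)$ is prescribed, both logarithms are integrable, and $a=-\mathbb E\ln\rho_t>0$. Put $g=\frac12\mathbb E\ln\frac{\kappa_t^2+\kappa_t^{-2}}2$. No exponent is positive if $g\le a$. If $g>a$, the largest possible fraction of positive exponents tends to $g/(g+a)$ as $N\to\infty$, and real invertible matrices attain this limit. The limiting fraction therefore jumps from zero to one half at the threshold. For constant $\kappa>1$, we prove that the jump is exponentially expensive: the least dimension in which half of the exponents can be positive is $\exp\Theta(1/(g-a))$ as $a\uparrow g$.

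## I. Introduction

Multiplicative randomness drives fluctuations in fluids, populations and markets. A common model is the Kesten recursion $x_{t+1}=A_tx_t+\eta_t$ [1]. Its long-time behavior is organized by the Lyapunov exponents $\gamma_1\ge\dots\ge\gamma_N$ of the products of the $A_t$ [2,3]. The first exponent decides whether the system is stable, and the others decide how much of it is.

Troude and Sornette [4,5] studied how non-orthogonal eigenvectors affect this recursion. They proved $\gamma_1\le\mathbb E\ln\rho_t+\mathbb E\ln\kappa_t$ and exhibited stable matrices with unstable products. They proposed reading the number of exponents that stay negative as a cointegration rank. They also asked for conditions, for instance on $\mathbb E\ln\kappa_t$, that determine how many exponents can cross zero [4, Sec. V D].

The closest earlier results address different questions. The spectrum can be computed for isotropic ensembles [6] and for their free limit [7], and a recent sequel to [4] treats the tails of a three-dimensional isotropic model [8]. For general independent matrices, there are one-step bounds on the extreme exponents [9] and stability criteria based on multiple Lyapunov functions [10]. None of these maximizes an interior exponent at given conditioning.

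We solve this extremal problem asymptotically. With $\ell=\mathbb E\ln\rho_t$ and $g$ as in the abstract, every i.i.d. diagonalizable ensemble satisfies

$$\gamma_k\le\ell+c_{N,k}\,g,\qquad c_{N,k}=\min\Big(1,\frac{N-k}k\Big).\tag{1}$$

Explicit real ensembles show that the term $c_{N,k}g$ is optimal within a factor two for all $k<N$, and within a factor $1+O(1/\ln(N-k))$ as $N-k\to\infty$. In particular, half of the exponents can approach the largest possible value of $\gamma_1$ together. We also identify all limiting distributions of the exponents above $\ell$.

For constant $\kappa>1$ and $k=N/2$, the logarithmic correction cannot be removed: every ensemble stays at least $c(\kappa)/\ln N$ below (1). Ensembles with Haar-unitary rotations stay a fixed distance below it. The reason is that near equality forces approximate anticommutation relations, which need exponentially many dimensions.

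Section II proves (1). Section III presents the construction in low dimension. Section IV gives the general construction and the lower bound on the dimension. Section V counts unstable directions, and the Appendix proves two matrix estimates.

## II. Mathematical Framework

### A. Admissible ensembles

Fix the law of a pair $(\rho,\kappa)$ with $\rho>0$, $\kappa\ge1$ and $\mathbb E|\ln\rho|+\mathbb E\ln\kappa<\infty$. We assume $\mathbb P(\kappa>1)>0$, since otherwise $\gamma_1\le\ell$ trivially. An ensemble is *admissible* if

$$A_t=\rho_tP_t\Lambda_tP_t^{-1},\qquad\|\Lambda_t\|\le1,\qquad\|P_t\|\,\|P_t^{-1}\|\le\kappa_t,$$

where $\Lambda_t$ is diagonal, the quadruples $(\rho_t,\kappa_t,P_t,\Lambda_t)$ are i.i.d., and $(\rho_t,\kappa_t)$ has the prescribed law. The matrices may be complex, and the four components may depend on one another. The ensemble is *Haar-rotated* if $P_t=U_tP_t'$, with $U_t$ Haar-distributed in $\mathrm U(N)$ and independent of $(\rho_t,\kappa_t,P_t',\Lambda_t)$.

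We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm, and set

$$s=\ln\kappa,\qquad\lambda=\cosh2s,\qquad\theta=\tanh2s,\qquad g=\tfrac12\mathbb E\ln\lambda.$$

Thus $0<g<\mathbb E\ln\kappa$. The exponent $\gamma_k\in[-\infty,\infty)$ is the almost sure growth rate of the $k$th singular value of $\Pi_t=A_t\cdots A_1$. By [2,3],

$$L_k:=\gamma_1+\dots+\gamma_k=\lim_{t\to\infty}\frac1t\mathbb E\ln\|\wedge^k\Pi_t\|.\tag{2}$$

The scalars $\rho_t$ add $\ell$ to every exponent, so we take $\rho_t=1$ in the derivations.

### B. Eigenvalues on the unit circle

Subharmonicity, used in the manner of Herman [12], lets us restrict the eigenvalues.

**Lemma 1.** *One can replace the $\Lambda_t$ by random unitary diagonal matrices, keeping the $P_t$, so that the ensemble stays admissible and no $L_k$ decreases. A Haar-rotated ensemble stays Haar-rotated.*

*Proof.* Replace each diagonal entry $w$ with $|w|<1$ by $(w+z)/(1+\bar wz)$. The resulting $A_t(z)$ is holomorphic near the closed unit disk. It equals $A_t$ at $z=0$ and has eigenvalues of modulus one when $|z|=1$. The function $\ln\|\wedge^k(A_t(z_t)\cdots A_1(z_1))\|$ is subharmonic in each variable. Its value at the origin is therefore at most its average over independent uniform phases $z_1,\dots,z_t$. Take expectations and use (2). ∎

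Call such an ensemble *reduced*. Dropping the time index, put $G=(\|P\|/\|P^{-1}\|)(PP^\dagger)^{-1}$. Then $e^{-s}I\le G\le e^sI$ and $A^\dagger GA=G$, so

$$A=G^{-1/2}WG^{1/2}\qquad\text{with }W\text{ unitary}.\tag{3}$$

### C. A metric adapted to the expanding subspace

The next lemma combines the classical stationary formula for $L_k$ [13] with a choice of metric. The choice is a penalized variant of Tyler's scatter matrix [14].

**Lemma 2.** *For a reduced ensemble, there are a random $k$-dimensional subspace $\mathcal E$, independent of $(\kappa,P,\Lambda)$, and a deterministic matrix $S\ge0$ with the following properties. The subspace $\mathcal E'=A\mathcal E$ has the law of $\mathcal E$, and $S$ is almost surely positive definite on $\mathcal E$. If the columns of $V$ form a basis of $\mathcal E$ with $V^\dagger SV=I_k$, then*

$$\mathbb E\,VV^\dagger=S,\qquad\|S\|_F^2=k,\qquad2L_k=\mathbb E\ln\det(V^\dagger A^\dagger SAV).\tag{4}$$

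*For a Haar-rotated ensemble one may take $\mathcal E$ uniform and $S=\sqrt{k/N}\,I$.*

*Proof.* Let $v(M,\mathcal E)$ be the logarithm of the norm of $\wedge^kM$ on the line $\wedge^k\mathcal E$, and let $\mathcal E_0$ be uniform on the Grassmannian. A top singular vector of $\wedge^kM$ can be chosen decomposable, and a minor of a Haar unitary has an integrable logarithm. Hence $\mathbb Ev(M,\mathcal E_0)-\ln\|\wedge^kM\|$ is bounded uniformly over invertible $M$. It follows that $t^{-1}\mathbb Ev(\Pi_t,\mathcal E_0)\to L_k$.

The chain $\Pi_t\mathcal E_0$ is Feller, and $v$ is additive along it. Since $|v(A,\cdot)|\le k\ln\kappa$, the function $\mathbb Ev(A,\cdot)$ is continuous. A limit point of the time-averaged laws of the chain therefore gives a stationary $\mathcal E$ with $\mathbb Ev(A,\mathcal E)=L_k$.

Let $S|_{\mathcal E}$ denote the compression of $S$ to $\mathcal E$, and maximize

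$$\Phi(S)=\mathbb E\ln\det(S|_{\mathcal E})-\tfrac12\|S\|_F^2$$

over $S\ge0$. This function is upper semicontinuous, is finite at $I$, and tends to $-\infty$ at infinity. So a maximizer exists, and $\ln\det(S|_{\mathcal E})$ is integrable there. Rescaling $S$ gives $\|S\|_F^2=k$. For a unit vector $x$, comparison with $S+\tau xx^\dagger$ gives

$$\mathbb E\ln(1+\tau x^\dagger VV^\dagger x)\le\tau x^\dagger Sx+\tau^2/2.$$

Divide by $\tau$ and let $\tau\downarrow0$. By monotone convergence, $D=S-\mathbb EVV^\dagger$ satisfies $0\le D\le S$. Then $\operatorname{tr}D^2\le\operatorname{tr}SD=k-k=0$, so $D=0$.

Finally,

$$\ln\det(V^\dagger A^\dagger SAV)=2v(A,\mathcal E)+\ln\det(S|_{\mathcal E'})-\ln\det(S|_{\mathcal E}),$$

and the last two terms cancel in expectation. In the Haar-rotated case the chain is uniform at all times, and the stated $S$ satisfies (4) directly. ∎

### D. The upper bound

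Work in a basis where $G=\operatorname{Diag}(e^{y_i})$, with $|y_i|\le s$, and put $S_\pm=G^{\pm1/2}SG^{\pm1/2}$. By (3), $\operatorname{tr}(SA^\dagger SA)=\operatorname{tr}(S_+W^\dagger S_-W)$. Completing the square, as in the Kantorovich inequality, gives

$$\Delta:=k-\lambda^{-1}\operatorname{tr}(SA^\dagger SA)=\Delta_1+\Delta_2,$$

where

$$\Delta_1=\frac{\|S_+-W^\dagger S_-W\|_F^2}{2\lambda},\qquad\Delta_2=\sum_{i,j}q_{ij}|S_{ij}|^2,\qquad q_{ij}=1-\frac{\cosh(y_i+y_j)}\lambda\in[0,1].\tag{5}$$

Let $Y=\lambda^{-1}V^\dagger A^\dagger SAV$. Independence and (4) give $\mathbb E\operatorname{tr}Y=k-\mathbb E\Delta$ and $\mathbb E\ln\det Y=2L_k-2kg$. Hence

$$2(kg-L_k)=\mathbb E\Delta+\mathbb E\operatorname{tr}(Y-I-\ln Y).\tag{6}$$

**Theorem 1.** *Every admissible ensemble satisfies, for $1\le k\le N$,*

$$L_k\le k\ell+\min(k,N-k)\,g.$$

*In particular, (1) holds.*

*Proof.* By Lemma 1 we may assume the ensemble is reduced. Both terms on the right of (6) are nonnegative, so $L_k\le kg$. The matrices $(A_t^\dagger)^{-1}$ also form a reduced admissible ensemble, with exponents $-\gamma_N,\dots,-\gamma_1$. Since $|\det A_t|=1$,

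$$L_k=-(\gamma_{k+1}+\dots+\gamma_N)\le(N-k)g.$$

Finally, $k\gamma_k\le L_k$. ∎

### E. Synthesis

Theorem 1 imposes two limits. No exponent gains more than $g$ over $\ell$, and the first $k$ together gain at most $g$ for each remaining direction. To approach equality in (1), an ensemble must produce nearly the maximal total gain and share it evenly.

## III. Low-Dimensional Illustration

### A. Producing the gain

The rotating model of [4, Sec. III D] conjugates $\left(\begin{smallmatrix}0&\kappa\\1/\kappa&0\end{smallmatrix}\right)$ by a uniform rotation. Each step multiplies the squared length of a vector by $\cosh2s+\cos\varphi\,\sinh2s$, with $\varphi$ uniform. The top exponent is therefore

$$g_2=\tfrac12\mathbb E\ln(\cosh2s+\cos\varphi\,\sinh2s)=\mathbb E\ln\cosh s.\tag{7}$$

It falls short of $g$ because $\cos\varphi$ fluctuates.

### B. Sharing the gain

Add a third coordinate, which these steps leave unchanged. With a small probability $p$, take a different step: project the plane onto a uniformly random line, then exchange that line with the third axis. This step is a normal matrix of spectral radius one. Two directions survive, and they take turns in the plane. As a special case of Lemma 3 below,

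$$\gamma_1=\gamma_2=\tfrac12\big[(1-p)g_2-p\ln2\big].$$

Thus rare projections share the gain at negligible cost. It remains to suppress the fluctuations in (7) for half of all directions at once.

## IV. General $N$-Dimensional Case

### A. Anticommuting amplifiers

Fix $n\ge2$ and put $d=2^{n-2}$. Let $\sigma_x,\sigma_z$ be the real Pauli matrices, and define the Jordan–Wigner matrices

$$C_j=\sigma_z^{\otimes(j-1)}\otimes\sigma_x\otimes I_2^{\otimes(n-1-j)}\quad(j<n),\qquad C_n=\sigma_z^{\otimes(n-1)}.$$

They are real symmetric of size $2d$. With $C(u)=\sum_ju_jC_j$, they satisfy $C(u)C(w)+C(w)C(u)=2(u\cdot w)I$.

For a unit vector $w\in\mathbb R^n$, let $F_w$ be the $+1$ eigenspace of $C(w)$. These $d$-dimensional spaces form a classical isoclinic family [15]. Anticommutation gives

$$x\cdot C(u)x=(u\cdot w)|x|^2\qquad(x\in F_w).\tag{8}$$

Draw a uniform orthonormal pair $(u,v)$ in $\mathbb R^n$, independently of $(\rho,\kappa)$, and put

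$$M=C(v)e^{sC(u)}=e^{-sC(u)/2}\,C(v)\,e^{sC(u)/2}.$$

This matrix has eigenvalues $\pm1$ and an eigenbasis of condition number $\kappa$. By (8),

$$|Mx|^2=\big(\cosh2s+(u\cdot w)\sinh2s\big)|x|^2\qquad(x\in F_w).\tag{9}$$

Also, $MF_w=F_{w'}$ for some unit vector $w'$. To see this, split $w$ into its components along and orthogonal to $u$. Anticommutation shows that $M(I+C(w))M^{\mathsf T}$ is a linear combination of $I,C_1,\dots,C_n$. It is positive semidefinite of rank $d$, so it is a positive multiple of some $I+C(w')$.

The mean logarithmic gain in (9) is $g_n=\frac12\mathbb E\ln(\cosh2s+u_1\sinh2s)$. Now $u_1$ is symmetric, $\mathbb Eu_1^2=1/n$, and $g=-\frac14\mathbb E\ln(1-\theta^2)$. Concavity gives $\ln(1-\theta^2u_1^2)\ge u_1^2\ln(1-\theta^2)$. Therefore

$$g_n=g+\tfrac14\mathbb E\ln(1-\theta^2u_1^2)\ge(1-1/n)\,g.\tag{10}$$

### B. Reinjection by rare projections

Take integers $1\le h\le m$ with $(m+h)d\le N$. Write

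$$\mathbb R^N=(\mathbb R^{2d})^h\oplus(\mathbb R^d)^{m-h}\oplus\mathbb R^{N-(m+h)d},\qquad\mathcal F_w=(F_w)^h\oplus(\mathbb R^d)^{m-h}\oplus0.$$

Call the $m$ summands of $\mathcal F_w$ its *slots*. Each has dimension $d$. Fix $0<p<1$ and $0\le\zeta<1$, and choose one of two steps independently at each time.

- *Amplification*, with probability $1-p$. Apply the same $M$ to each of the $h$ copies of $\mathbb R^{2d}$, and the identity elsewhere.
- *Reinjection*, with probability $p$. Draw a uniform unit vector $z\in\mathbb R^n$. On $\mathcal F_z$, apply an orthogonal map, measurable in $z$, that sends slot $j$ onto slot $j+1$ modulo $m$. On $\mathcal F_z^\perp$, multiply by $\zeta$.

Reinjection matrices are normal, so the ensemble is real and admissible. Let $\mu_n=-\frac12\mathbb E\ln\frac{1+z_1}2$, which is finite.

**Lemma 3.** *For $\zeta=0$,*

$$\gamma_1=\dots=\gamma_{md}=\frac hm\big[(1-p)g_n-p\mu_n\big],\tag{11}$$

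*and the other exponents are $-\infty$. Moreover, $\limsup_{\zeta\downarrow0}\gamma_{md}(\zeta)\ge\gamma_{md}(0)$.*

*Proof.* Let $\zeta=0$. Almost surely, each step maps $\mathcal F_w$ onto some $\mathcal F_{w'}$, slot onto slot. It preserves lengths in the last $m-h$ slots and multiplies lengths in the first $h$ by a common factor $e^{\xi_t}$. For amplification, $e^{2\xi_t}$ is the factor in (9). For reinjection it is $(1+z\cdot w)/2$, by (8).

The conditional law of the step type and of $\xi_t$ does not depend on $w$. These pairs are therefore i.i.d., with $\mathbb E\xi_t=(1-p)g_n-p\mu_n$.

Cut time into episodes, each ending with a reinjection. An episode has mean length $1/p$ and, by Wald's identity, mean total gain $\mathbb E\xi_t/p$. A vector in a given slot collects the gains of the episodes in $h$ fixed residue classes modulo $m$. By the strong law, its growth rate along the ends of episodes is the right side of (11).

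The slots remain orthogonal, and the product up to the first reinjection has range exactly $\mathcal F_z$. Hence $\Pi_t$ eventually has exactly $md$ nonzero singular values, all with this growth rate.

Now let $\zeta$ vary in the complex unit disk. Taking $t=2^i$ in (2) expresses $L_j(\zeta)$ as a decreasing limit of subharmonic functions. So $L_j$ is subharmonic for $j\le md$. A segment is non-thin at its endpoint [16, Thm. 3.8.3], which means that $\limsup_{\zeta\downarrow0}f(\zeta)=f(0)$ for every $f$ subharmonic near $0$. Apply this to $L_{md}$, and use upper semicontinuity of $L_{md-1}$. ∎

Let $\Gamma_{N,k}$ be the supremum of $\gamma_k-\ell$ over admissible ensembles of real invertible matrices. Taking $p$ small and then a suitable $\zeta>0$, we obtain

$$\Gamma_{N,k}\ge\frac hm\,g_n\qquad\text{for }k\le md.\tag{12}$$

**Theorem 2.** *There is an absolute constant $c_0$ such that, for $1\le k<N$,*

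$$\max\Big\{\frac12,\ 1-\frac{c_0}{\ln(N-k+1)}\Big\}\le\frac{\Gamma_{N,k}}{c_{N,k}\,g}\le1.$$

*Proof.* The upper bound is Theorem 1. For the bound $1/2$, use (10) and (12) with $n=2$, $m=k$ and $h=\min(k,N-k)$.

For the remaining bound we may assume that $N-k$ is large. Put $k'=\max(k,\lceil N/2\rceil)$ and $r=N-k'$. Then $r\ge(N-k)/2$ and $r/k'\ge(1-1/r)c_{N,k}$. Let $d$ be the largest power of two not exceeding $\sqrt r$, and take $m=\lceil k'/d\rceil$ and $h=\lfloor r/d\rfloor-1$. Then $1\le h\le m$, $(m+h)d\le N$, and

$$\frac hm\ge\frac{r-2d}{k'+d}\ge\frac r{k'}\Big(1-\frac3{\sqrt r}\Big),\qquad n\ge\tfrac12\log_2r.$$

Apply (10) and (12) again. ∎

### C. The cost in dimension

The construction uses $2^{n-1}$ dimensions to come within $g/n$ of the bound. We now show that an exponential cost is necessary at $k=N/2$.

Let $\kappa>1$ be constant, and consider a reduced ensemble. Put $\varepsilon=g-L_k/k$ and $B=\operatorname{sign}(\ln G)$, with $\operatorname{sign}0=1$. Thus $B$ is a Hermitian unitary. In the notation of Lemma 2, let $Q$ and $Q'$ be the orthogonal projections onto $S^{1/2}\mathcal E$ and $S^{1/2}\mathcal E'$. They have rank $k$ and the same law, and $Q$ is independent of $B$.

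**Lemma 4.** *We have $\mathbb E\|QBQ\|_F^2\le64k\varepsilon/\theta^2$. If $\varepsilon\le\theta^4/3600$, then also $\mathbb E\|Q'BQ'\|_F^2\ge k\theta^2/4$.*

So near equality, two pairs with the same marginals behave very differently. The next inequality limits such a difference in terms of the dimension.

**Lemma 5.** *Let $(R,T)$ be a random pair of Hermitian unitaries on $\mathbb C^{N'}$, with $N'\ge2$. Let $\tilde T$ be a copy of $T$ independent of $R$, and put*

$$\beta=\frac{\mathbb E\|[R,T]\|_F^2}{N'},\qquad\beta_0=\frac{\mathbb E\|[R,\tilde T]\|_F^2}{N'}.$$

*Then $\beta^2\le256\,\beta_0\ln N'$.*

Both lemmas are proved in the Appendix. The closest result to Lemma 5 that we know is due to Chao, Reichardt, Sutherland and Vidick [11]. They show that $n$ qubits whose pairwise commutators have operator norm at most a small multiple of $1/n$ require dimension $2^n$. Here only a mean-square hypothesis is available. We borrow their use of Pauli matrices to turn anticommutators into commutators.

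**Theorem 3.** *Let $\kappa>1$ be constant.*

*(a) For even $N$, every admissible ensemble satisfies*

$$\gamma_{N/2}\le\frac{L_{N/2}}{N/2}\le\ell+g-\frac{\theta^6}{2^{16}\ln(2N)}.$$

*(b) For $1\le k<N$, every Haar-rotated admissible ensemble satisfies*

$$\gamma_k\le\ell+g-\frac{\theta^2k}{64(N+1)}.$$

*Proof.* By Lemma 1 we may assume the ensemble is reduced.

(a) Let $k=N/2$. The claim holds if $\varepsilon>\theta^4/3600$, so assume otherwise. For any projection $Q$ of rank $k$, put $Q^\perp=I-Q$ and $J=2Q-I$. Then

$$JB+BJ=2QBQ-2Q^\perp BQ^\perp.$$

Both $QBQ$ and $Q^\perp BQ^\perp$ have squared Frobenius norm $k-\|Q^\perp BQ\|_F^2$. Hence $\|JB+BJ\|_F^2=8\|QBQ\|_F^2$.

Apply Lemma 5 to $R=(2Q'-I)\otimes\sigma_x$ and $T=B\otimes\sigma_z$, with $N'=2N$. Since $\sigma_x$ and $\sigma_z$ anticommute, Lemma 4 gives

$$\beta=\frac4k\mathbb E\|Q'BQ'\|_F^2\ge\theta^2,\qquad\beta_0=\frac4k\mathbb E\|QBQ\|_F^2\le\frac{256\,\varepsilon}{\theta^2}.$$

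Thus $\theta^6\le2^{16}\varepsilon\ln(2N)$.

(b) Here $Q$ is a uniform projection. By unitary invariance, $\mathbb E\,Q\otimes Q$ is a combination of the identity and the swap. Its coefficients are fixed by $\operatorname{tr}Q=\operatorname{tr}Q^2=k$, which yields

$$\mathbb E\|QBQ\|_F^2=\frac{k(kN-1)}{N^2-1}+\frac{k(N-k)}{N(N^2-1)}\mathbb E(\operatorname{tr}B)^2\ge\frac{k^2}{N+1}.$$

Compare this with the first estimate of Lemma 4. ∎

## V. Application

### A. Unstable directions and cointegration rank

Following [4], call the number of negative exponents the *cointegration rank*.

**Corollary 1.** *Suppose $a=-\ell>0$.*

1. *Every admissible ensemble has cointegration rank at least $Na/(g+a)$. If $g\le a$, it has no positive exponent.*
2. *If $g>a$, the largest possible fraction of positive exponents tends to $g/(g+a)$ as $N\to\infty$. The limit is the same for real invertible matrices.*
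3. *If only $a$ and $\mathbb E\ln\kappa$ are prescribed, then for all $1\le k<N$ an ensemble with $\gamma_k>0$ exists if and only if $c_{N,k}\,\mathbb E\ln\kappa>a$.*

*Proof.* If $\gamma_k\ge0$, Theorem 1 gives $ka\le(N-k)g$. It also gives $\gamma_1\le g-a$. This proves item 1 and the upper bound in item 2.

For the lower bound, fix $f$ with $1/2<f<g/(g+a)$ and take $k=\lceil fN\rceil$. Theorem 2 gives $\Gamma_{N,k}\to(1-f)g/f>a$.

In item 3, necessity follows from $g<\mathbb E\ln\kappa$. For sufficiency, let $K$ be the prescribed mean. Take $\ln\kappa=K/q$ with probability $q$, and $\ln\kappa=0$ otherwise. By (7), $g_2=q\ln\cosh(K/q)\to K$ as $q\downarrow0$, and (12) gives $\Gamma_{N,k}\ge c_{N,k}g_2$. ∎

For example, take $\rho=e^{-1}$, as in the planar simulations of [4], and let $\kappa$ be constant. No exponent can be positive until $\kappa\approx3.84$. At $\kappa=10$, about $66\%$ of the exponents can be positive in high dimension, and the cointegration rank always exceeds $N/3$.

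### B. Behavior near the threshold

**Corollary 2.** *Let $\kappa>1$ be constant and $0<a<g$. Let $N_*$ be the least dimension in which some admissible ensemble has at least half of its exponents positive. Then*

$$\frac14\exp\frac{\theta^6}{2^{16}(g-a)}\le N_*\le2^{\,g/(g-a)}.$$

*A Haar-rotated admissible ensemble has at most $64(N+1)(g-a)/\theta^2$ positive exponents.*

*Proof.* For the lower bound, apply Theorem 3(a) to $A_t\oplus A_t$. For the upper bound, use (10) and (12) with $m=h=1$ and $n=\lfloor g/(g-a)\rfloor+1$. The last claim follows from Theorem 3(b), since $\gamma_N\le\ell<0$. ∎

At constant $\kappa$, Haar-rotated ensembles therefore cannot show the jump.

### C. All limiting spectra above $\ell$

Associate to an ensemble the measure $\nu=\frac1N\sum_{i:\gamma_i>\ell}\delta_{\gamma_i-\ell}$.

**Corollary 3.** *The weak limits of these measures, along admissible ensembles of dimension tending to infinity, are exactly the nonnegative measures on $[0,g]$ with*

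$$\int(1+x/g)\,d\nu(x)\le1.$$

*Proof.* Necessity is Theorem 1, applied with $k=1$ and with $k=\#\{i:\gamma_i>\ell\}$.

For sufficiency, use (11) with $N=(m+h)d$. Let $p\downarrow0$, then $n\to\infty$, then $h/m\to x/g$. This produces $(1+x/g)^{-1}\delta_x$ for every $x\in[0,g]$. The ensemble $\rho_tI$ produces the zero measure.

Direct sums of these ensembles, driven by the same $(\rho_t,\kappa_t)$, are admissible once each eigenbasis is scaled so that $\|P_t\|=\|P_t^{-1}\|$. They give all rational convex combinations, whose closure is the stated set. ∎

## VI. Conclusion

For i.i.d. diagonalizable matrices, the two numbers $\ell$ and $g$ determine how much of a large system non-normality can destabilize. Instability becomes possible when $\ell+g>0$, and it can then affect more than half of the directions. At constant condition number, reaching one half near the threshold requires exponentially many dimensions.

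We have not determined $\Gamma_{N,k}$ beyond a factor two when $N-k$ is small. Nor have we determined the order of the finite-size correction at fractions $k/N$ other than one half.

## Appendix: Matrix Estimates

### 1. Proof of Lemma 4

Since $y-1-\ln y\ge(\sqrt y-1)^2$ for $y>0$, identity (6) gives

$$\mathbb E\Delta+\mathbb E\|Y^{1/2}-I\|_F^2\le2k\varepsilon.\tag{A1}$$

**The form of one step.** Put $H=S^{1/2}BS^{1/2}$. We claim that

$$\frac{A^\dagger SA}\lambda=S+\theta H+D_+,\qquad\frac{ASA^\dagger}\lambda=S-\theta H+D_-,\qquad\|D_\pm\|_F\le5\sqrt\Delta.\tag{A2}$$

By (3), (5) and $\kappa^2\le2\lambda$, both $A^\dagger SA-GSG$ and $ASA^\dagger-G^{-1}SG^{-1}$ have Frobenius norm at most $2\lambda\sqrt{\Delta_1}$.

Next fix $i,j$, and write $b_i=\operatorname{sign}y_i$, $y=y_i+y_j$ and $q=q_{ij}$. Then

$$\theta^2-\lambda^{-2}\sinh^2y=1-(1-q)^2\le2q.$$

If $b_i=b_j$, this gives $|\lambda^{-1}\sinh y-\theta b_i|\le\sqrt{2q}$. If $b_i\ne b_j$, then $|y|\le s$, so $\lambda^{-1}|\sinh y|\le\theta/2$ and hence $\theta^2\le8q/3$. In both cases,

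$$\Big|\frac{e^{\pm y}}\lambda-1\mp\theta\,\frac{b_i+b_j}2\Big|\le(1+\sqrt2)\sqrt q,\qquad\frac\theta2|b_i-b_j|\le\sqrt{8q/3}.$$

Squaring and summing against $|S_{ij}|^2$ gives

$$\Big\|\frac{G^{\pm1}SG^{\pm1}}\lambda-S\mp\frac\theta2(BS+SB)\Big\|_F\le(1+\sqrt2)\sqrt{\Delta_2},\qquad\frac\theta2\|[B,S]\|_F\le\sqrt{\frac{8\Delta_2}3}.\tag{A3}$$

In an eigenbasis of $S$, the inequality $|\frac{x+x'}2-\sqrt{xx'}|\le\frac12|x-x'|$ shows that $\|\frac12(BS+SB)-H\|_F\le\frac12\|[B,S]\|_F$. Adding the three errors,

$$\|D_\pm\|_F\le2\sqrt{\Delta_1}+\big(1+\sqrt2+\sqrt{8/3}\big)\sqrt{\Delta_2}\le5\sqrt\Delta.$$

**Compression of the errors.** Every fixed Hermitian $D$ satisfies

$$\mathbb E\|V^\dagger DV\|_F^2\le\|D\|_F^2.\tag{A4}$$

Indeed, $X=VV^\dagger$ is supported on the range of $S$, because $\mathbb EX=S$. We may therefore work on that range. The map $\mathcal K(D)=\mathbb E\,XDX$ preserves order, and it fixes $S$ because $XSX=X$. Every Hermitian $D$ lies between two multiples of $S$, so the powers of $\mathcal K$ are bounded. Since $\mathcal K$ is self-adjoint for the Frobenius product, its norm is at most one. The left side of (A4) equals $\operatorname{tr}(D\mathcal K(D))$, which proves (A4).

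**The independent pair.** The matrix $S^{1/2}V$ is an isometry onto the range of $Q$. Thus $Z=I+\theta V^\dagger HV$ satisfies $Z\le2I$ and $\|Z-I\|_F=\theta\|QBQ\|_F$. By (A2), $Y-Z=V^\dagger D_+V$.

The spectral truncation $\hat Y=\min(Y,2)$ is the nearest point to $Y$ in the convex set of Hermitian matrices below $2I$. Hence $\|\hat Y-Z\|_F\le\|Y-Z\|_F$. Comparing eigenvalues also gives $\|\hat Y-I\|_F\le(1+\sqrt2)\|Y^{1/2}-I\|_F$. As $V$ is independent of $D_+$, (A1), (A2) and (A4) yield

$$\theta\big(\mathbb E\|QBQ\|_F^2\big)^{1/2}\le5(\mathbb E\Delta)^{1/2}+(1+\sqrt2)\big(\mathbb E\|Y^{1/2}-I\|_F^2\big)^{1/2}\le8\sqrt{k\varepsilon}.$$

This is the first assertion.

**The dependent pair.** The matrix $V'=\lambda^{-1/2}AVY^{-1/2}$ spans $\mathcal E'$ and satisfies $V'^\dagger SV'=I$. Hence $\operatorname{tr}(Q'B)=\operatorname{tr}(V'^\dagger HV')$ and $\|V'^\dagger HV'\|\le1$. Inserting $Y$ into the trace changes its expectation by at most

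$$\mathbb E\operatorname{tr}|Y-I|\le\big(\mathbb E\|Y^{1/2}-I\|_F^2\;\mathbb E\|Y^{1/2}+I\|_F^2\big)^{1/2}\le3k\sqrt\varepsilon,$$

where we used $\mathbb E\operatorname{tr}Y\le k$. By (4) and (A2),

$$\mathbb E\operatorname{tr}(YV'^\dagger HV')=\lambda^{-1}\mathbb E\operatorname{tr}(HASA^\dagger)=\mathbb E\operatorname{tr}(HS)-\theta\,\mathbb E\|H\|_F^2+\mathbb E\operatorname{tr}(HD_-).$$

We bound the three terms in turn.

- The first assertion gives $\mathbb E\operatorname{tr}(HS)=\mathbb E\operatorname{tr}(QBQ)\le8k\sqrt\varepsilon/\theta$.
- Since $\|H\|_F^2=k-\frac12\|[B,S]\|_F^2$, (A1) and (A3) give $\mathbb E\|H\|_F^2\ge k-11k\varepsilon/\theta^2$.
- Since $\|H\|_F^2\le k$, (A1) and (A2) give $\mathbb E\operatorname{tr}(HD_-)\le8k\sqrt\varepsilon$.

For $\sqrt\varepsilon\le\theta^2/60$, we conclude that

$$\mathbb E\operatorname{tr}(Q'B)\le-k\theta+30k\sqrt\varepsilon/\theta\le-k\theta/2.$$

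The second assertion follows from $\|Q'BQ'\|_F^2\ge(\operatorname{tr}Q'B)^2/k$ and Jensen's inequality. ∎

### 2. Proof of Lemma 5

We run a random walk until its entropy grows slowly, an idea familiar from random walks on groups [17].

On $N'\times N'$ matrices, define $\mathcal D(X)=\mathbb E\,TXT-X$. This map is self-adjoint for the Frobenius product. Let $\psi=N'^{-1/2}\sum_ie_i\otimes e_i$, fix $0<\delta<1$, and put

$$\omega_0=(1-\delta)\psi\psi^\dagger+\delta I/N'^2,\qquad\omega_t=(e^{t\mathcal D}\otimes\mathrm{id})\,\omega_0.$$

Each $\omega_t$ is an average of conjugates of $\omega_0$ by unitaries acting on the first factor. So it is positive definite, and $\operatorname{tr}((X\otimes I)\omega_t)=\operatorname{tr}X/N'$ for every $X$.

The entropy $-\operatorname{tr}\omega_t\ln\omega_t$ lies in $[0,2\ln N']$. Write $T_1=T\otimes I$. In an eigenbasis of $\omega_t$, with eigenvalues $p_i$, the time derivative of the entropy is

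$$\frac12\mathbb E\sum_{i,j}|(T_1)_{ij}|^2(p_i-p_j)(\ln p_i-\ln p_j)\ge2\,\mathbb E\|[T_1,\omega_t^{1/2}]\|_F^2,$$

because $(p-q)(\ln p-\ln q)\ge4(\sqrt p-\sqrt q)^2$. Given $\tau>0$, there is therefore a deterministic $t\le\tau$ such that $\Xi=\omega_t^{1/2}$ satisfies

$$\mathbb E\|[T_1,\Xi]\|_F^2\le\frac{\ln N'}\tau.\tag{A5}$$

Put $O=R\otimes I-I\otimes R^{\mathsf T}$. For fixed $R$,

$$\|O\Xi\|_F^2=2-2(1-\delta)\frac{\operatorname{tr}(R\,e^{t\mathcal D}R)}{N'}-2\delta\Big(\frac{\operatorname{tr}R}{N'}\Big)^2.$$

Apply $e^x\ge1+x$ to the self-adjoint map $t\mathcal D$. Since $\mathbb E\operatorname{tr}(R\,\mathcal DR)=-N'\beta_0/2$, we obtain

$$\mathbb E\|O\Xi\|_F^2\le2\delta+\tau\beta_0.\tag{A6}$$

Estimates (A5) and (A6) involve only the marginal laws, so they hold for the dependent pair $(R,T)$. For that pair,

$$([R,T]\otimes I)\,\Xi=[O,T_1]\,\Xi=O[T_1,\Xi]+O\Xi T_1-T_1O\Xi.$$

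The left side has mean-square Frobenius norm $\beta$, and $\|O\|\le2$. Hence

$$\sqrt\beta\le2\sqrt{(\ln N')/\tau}+2\sqrt{2\delta+\tau\beta_0}.$$

Letting $\delta\downarrow0$ and optimizing over $\tau$ gives $\sqrt\beta\le4(\beta_0\ln N')^{1/4}$. ∎
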